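# A Short Convergence Proof for the Sparse Perturbed Sharpness-Aware Minimization Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Sharpness-Aware Minimization (SSAM) perturbs only the weights selected by a binary mask. Mi *et al.* showed, through a chain of estimates on the perturbed gradient, that it converges at the rate $O(\log T/\sqrt T)$. We prove their theorem in a few lines without these estimates. An SSAM step ends within distance $L\eta\rho$ of a plain SGD step, and their bounded-gradient assumption makes the loss $G$-Lipschitz. The perturbation therefore costs at most $GL\eta\rho$ per step. The argument covers every mask, halves the coefficient of the variance, and needs no restriction on the perturbation radius. It also recovers the original constants exactly for all $T\ge3$, the full range in which the printed inequality is true.

## 1 Introduction

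Sharpness-Aware Minimization (SAM) [1] is widely used to train networks that generalize well. It moves the weights a short distance uphill and uses the gradient there for the update. Mi *et al.* [2], [3] proposed Sparse SAM (SSAM), which multiplies the uphill move by a binary mask. Their main theorem [3, Theorem 2] says that masking preserves the $O(\log T/\sqrt T)$ rate for non-convex stochastic problems.

Their proof takes three lemmas and a proposition. It tracks three perturbed points and a masking error, and then sums series in $t^{-1}$, $t^{-3/2}$ and $t^{-2}$. Later proofs are shorter, but they too insert the perturbed gradient into the smoothness inequality and must control the resulting terms. This suggests a question:

<p align="center"><i>Does the perturbed gradient have to enter the smoothness inequality at all?</i></p>

It does not. We apply smoothness only to an ordinary SGD step, and pass from that step to the SSAM step by Lipschitz continuity of the loss. The contribution has two parts:

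- We give a short, self-contained proof of the convergence theorem, with better constants and fewer hypotheses (Theorem 1). SAM and SSAM are covered together.
- The proof in [3] arrives at the harmonic number $H_T=\sum_{t=1}^T1/t$ and replaces it by the smaller quantity $\log T$. The printed inequality is in fact false for $T=1,2$. A change to the first iteration of our argument proves it for every $T\ge3$ (Theorem 2).

The PAC-Bayesian bound in [3] is a separate result and is not treated here.

## 2 Related Work

We recall the closest convergence proofs and the sources of the ideas used below.

**Convergence of SAM.** Zhuang *et al.* [4] obtain the rate $O(\log T/\sqrt T)$ for a variant of SAM with bounded stochastic gradients. Andriushchenko and Flammarion [5] treat unnormalized perturbations. Si and Yun [6] show that a constant radius can prevent convergence. Li and Giannakis [7] observe that only the length of the perturbation matters, an observation we also use. Zhang, Li and Giannakis [8] extend this to preconditioned perturbations, including a modified SSAM. Their proof is the shortest stochastic one we know that is written for SAM. It uses one lemma for an inner product with the perturbed gradient and another for its second moment, and it takes a constant step size.

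**Inexact gradients.** Khanh *et al.* [9] study SAM as inexact gradient descent. Adly and Le [10, Lemma 1] give a short descent estimate of this kind in the noiseless case. With noise, one can use the biased-SGD descent lemma of Ajalloeian and Stich [11], after bounding the bias and variance of the perturbed gradient. The analyses in [7], [8], [10], [11] do not need bounded gradients. Our simplification comes from making full use of that hypothesis, which is part of the theorem in [3].

**Auxiliary iterates.** Comparing an algorithm with an auxiliary iterate is familiar from perturbed iterate analysis [12]. Hardt *et al.* [13] use a Lipschitz loss to turn a distance between iterates into a difference of losses. The one-step SGD estimate is the classical one, as in Ghadimi and Lan [14], and we rederive it. Our contribution is to combine these ideas for SSAM, which we have not seen done.

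## 3 Rethinking the Descent Step in Sparse SAM

### 3.1 Preliminary

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, and let $g_t(\cdot)$ be the stochastic gradient on the $t$-th minibatch. From a fixed point $w_1$, SSAM iterates

$$
\epsilon_t=\rho_t\,\frac{g_t(w_t)}{\|g_t(w_t)\|}\odot m_t,\qquad
w_{t+1}=w_t-\eta_t\,g_t(w_t+\epsilon_t),\tag{1}
$$

with $\epsilon_t=0$ when $g_t(w_t)=0$. The masks $m_t\in\{0,1\}^d$ may depend on the past and on the current minibatch. The all-ones mask gives SAM. We use only one property of the perturbation, namely $\|\epsilon_t\|\le\rho_t$.

We write $\mathbb E_t$ for expectation conditional on the history before minibatch $t$, and put

$$
\Delta_T=f(w_1)-\mathbb E f(w_{T+1}).
$$

As in [3, Proposition 2], the steps are numbered $1,\dots,T$, since the schedule $\eta_0/\sqrt t$ is undefined at $t=0$. The initial and final points are called $w_0$ and $w_T$ there.

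### 3.2 Rethinking the Cost of the Perturbation

**Why are the usual proofs longer?** The perturbation is computed from the same minibatch as the update. Hence $g_t(w_t+\epsilon_t)$ is biased, and its error is correlated with the noise. The smoothness inequality contains this vector both linearly and quadratically, and both occurrences have to be estimated.

**What replaces these estimates?** Consider the point

$$
v_t=w_t-\eta_t\,g_t(w_t)
$$

that SGD would reach from $w_t$ on the same minibatch. This step is unbiased. Moreover, $v_t$ is close to $w_{t+1}$ for *every* realization of the minibatch, so correlations play no role. We compare the two losses and start afresh from $w_{t+1}$, so the distances do not accumulate.

## 4 Theoretical Analysis of Sparse SAM

**Assumption 1** (Bounded gradient). $\|\nabla f(w)\|\le G$ for all $w$.

**Assumption 2** (Bounded variance). $\mathbb E_t\,g_t(w_t)=\nabla f(w_t)$ and $\mathbb E_t\|g_t(w_t)-\nabla f(w_t)\|^2\le\sigma^2$.

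**Assumption 3** ($L$-smoothness). The maps $\nabla f$ and $g_t$ are $L$-Lipschitz, with $L>0$.

Throughout, $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$, with $0<\eta_0\le1/L$ and $\rho_0\ge0$.

These are the hypotheses of [3]. Three of them appear in its proof rather than in its theorem statement: unbiasedness (Lemmas 2 and 4 there), Lipschitz continuity of the stochastic gradient (Lemmas 4 and 5), and the step-size bound (Lemma 5). Appendix B shows that none of the three can be omitted.

**Theorem 1.** *Under Assumptions 1–3, for all masks and every $T\ge1$, the iteration (1) satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le
\frac{2\Delta_T}{\eta_0\sqrt T}+\bigl(L\sigma^2\eta_0+2LG\rho_0\bigr)\frac{H_T}{\sqrt T}.\tag{2}
$$

Since $H_T\le1+\log T$, this gives the rate $O(\log T/\sqrt T)$ for any loss that is bounded below.

Theorem 1 contains the SAM and SSAM theorems of [3] in the form their proofs establish, that is, with $H_T$. Compared with the SSAM bound, the coefficient of $\sigma^2$ is halved, the term containing $\pi^2/6$ disappears, and the condition $\rho_0\le G\eta_0/5$ is dropped. If that condition is kept, the printed form follows as well.

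**Theorem 2.** *Suppose in addition that $\rho_0\le G\eta_0/5$. Then, for every $T\ge3$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le \frac{C_3}{\sqrt T}+C_4\frac{\log T}{\sqrt T},\tag{3}
$$

*where $C_3=\frac2{\eta_0}\bigl(\Delta_T+L^3\eta_0^2\rho_0^2\frac{\pi^2}6\bigr)$ and $C_4=2(L\sigma^2\eta_0+LG\rho_0)$.*

The proofs are in Appendix A, and counterexamples for $T=1,2$ are in Appendix B.

## 5 Conclusion

Under the assumptions of Mi *et al.*, one SSAM step has a loss at most $GL\eta_t\rho_t$ above that of one SGD step. With their schedules, this cost has the same order $1/t$ as the noise term of SGD. The convergence theorem follows by summation, whatever the mask.

## References

[1] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, "Sharpness-aware minimization for efficiently improving generalization," *ICLR*, 2021.

[2] P. Mi, L. Shen, T. Ren, Y. Zhou, X. Sun, R. Ji, and D. Tao, "Make sharpness-aware minimization stronger: A sparsified perturbation approach," *NeurIPS*, 2022.

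[3] P. Mi, L. Shen, T. Ren, Y. Zhou, T. Xu, X. Sun, T. Liu, R. Ji, and D. Tao, "Systematic investigation of sparse perturbed sharpness-aware minimization optimizer," arXiv:2306.17504, 2023.

[4] J. Zhuang *et al.*, "Surrogate gap minimization improves sharpness-aware training," *ICLR*, 2022.

[5] M. Andriushchenko and N. Flammarion, "Towards understanding sharpness-aware minimization," *ICML*, 2022.

[6] D. Si and C. Yun, "Practical sharpness-aware minimization cannot converge all the way to optima," *NeurIPS*, 2023.

[7] B. Li and G. B. Giannakis, "Enhancing sharpness-aware optimization through variance suppression," *NeurIPS*, 2023.

[8] Y. Zhang, B. Li, and G. B. Giannakis, "Preconditioned sharpness-aware minimization: Unifying analysis and a novel learning algorithm," arXiv:2501.06603, 2025.

[9] P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran, "Fundamental convergence analysis of sharpness-aware minimization," *NeurIPS*, 2024.

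[10] S. Adly and B. K. Le, "Stationarity floors and vanishing perturbations in sharpness-aware minimization," arXiv:2608.06692, 2026.

[11] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[12] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[13] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[14] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

---

# Supplementary Materials

## Appendix A: Missing Proofs

Integrating $\nabla f$ along a segment gives, by Assumptions 1 and 3,

$$
|f(y)-f(x)|\le G\|y-x\|,\qquad
\bigl|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\bigr|\le\tfrac L2\|y-x\|^2.\tag{4}
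$$

All expectations below are finite, because $f$ is Lipschitz and the steps have finite second moments.

### A.1 Proof of Theorem 1

Let $v_t=w_t-\eta_tg_t(w_t)$. Assumption 2 gives $\mathbb E_t\|g_t(w_t)\|^2\le\|\nabla f(w_t)\|^2+\sigma^2$. The second inequality in (4) therefore yields

$$
\mathbb Ef(v_t)\le\mathbb Ef(w_t)-\Bigl(\eta_t-\frac{L\eta_t^2}2\Bigr)\mathbb E\|\nabla f(w_t)\|^2+\frac{L\eta_t^2\sigma^2}2.\tag{5}
$$

Next, $\|w_{t+1}-v_t\|=\eta_t\|g_t(w_t+\epsilon_t)-g_t(w_t)\|\le L\eta_t\rho_t$. The first inequality in (4) yields

$$
f(w_{t+1})\le f(v_t)+GL\eta_t\rho_t.\tag{6}
$$

For $t\le T$ we have $\eta_t-L\eta_t^2/2\ge\eta_t/2\ge\eta_0/(2\sqrt T)$. Adding (5) to the expectation of (6) and summing over $t$, we get

$$
\frac{\eta_0}{2\sqrt T}\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\Delta_T+\Bigl(\frac{L\sigma^2\eta_0^2}2+GL\eta_0\rho_0\Bigr)H_T.
$$

Multiplying by $2/(\eta_0\sqrt T)$ gives (2). ∎

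### A.2 Proof of Theorem 2

To pass from $H_T$ to $\log T$, it is enough to improve (6) at $t=1$. Put $r=L\eta_0\rho_0$, so that $\|w_2-v_1\|\le r$. The second inequality in (4), centered at $w_2$, gives

$$
\begin{aligned}
f(w_2)-f(v_1)&\le r\|\nabla f(w_2)\|+\tfrac12Lr^2\\
&\le\tfrac{\eta_0}8\|\nabla f(w_2)\|^2+\tfrac{2r^2}{\eta_0}+\tfrac12Lr^2\\
&\le\tfrac{\eta_0}8\|\nabla f(w_2)\|^2+\tfrac15Gr+\tfrac32Lr^2.
\end{aligned}
$$

The last line uses $2L\eta_0\le1+L^2\eta_0^2$ and $\rho_0/\eta_0\le G/5$, which give

$$
\frac{2r^2}{\eta_0}\le(1+L^2\eta_0^2)\frac{\rho_0}{\eta_0}\,r\le\frac15Gr+Lr^2 .
$$

The new gradient term is absorbed by (5) at $t=2$, since for $T\ge3$

$$
\eta_2-\frac{L\eta_2^2}2-\frac{\eta_0}8\ge\eta_0\Bigl(\frac1{\sqrt2}-\frac38\Bigr)>\frac{\eta_0}{2\sqrt3}\ge\frac{\eta_0}{2\sqrt T}.
$$

The same summation as before now gives

$$
\frac{\eta_0}{2\sqrt T}\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\Delta_T+\frac32Lr^2+L\sigma^2\eta_0^2\,\frac{H_T}2+Gr\Bigl(H_T-\frac45\Bigr).
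$$

For $T\ge3$ we have $H_T/2\le H_T-4/5\le\log T$. Indeed, $H_T\ge11/6$, and $H_T-\log T$ decreases from $H_3-\log3<0.74$. Since $3/2<\pi^2/6$, multiplying by $2/(\eta_0\sqrt T)$ gives (3). ∎

**Remark (independent minibatches).** Suppose the update in (1) instead uses a fresh stochastic gradient $g_t'$, unbiased and of variance at most $\sigma^2$ at each point. Then only $\nabla f$ needs to be Lipschitz. In the definition of $v_t$, replace $g_t(w_t)$ by

$$
\nabla f(w_t)+g_t'(w_t+\epsilon_t)-\nabla f(w_t+\epsilon_t).
$$

This vector satisfies Assumption 2, and $\|w_{t+1}-v_t\|\le L\eta_t\rho_t$ still holds. Both proofs then apply unchanged.

## Appendix B: More Examples

These examples show that the conditions made explicit in Section 4 are needed. They are not used in the proofs. In each, $d=1$, $m_t=1$, $w_1=0$ and $L=G=1$, and the $\zeta_t$ are independent uniform signs.

**The range $T\ge3$.** Take $f(w)=1-\cos w$, $g_t=f'+\zeta_t$, $\sigma=1$ and $\rho_0=\eta_0^2$. For fixed $T$, as $\eta_0\to0$,

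$$
w_{T+1}=-\sum_{t=1}^T\eta_t\zeta_t+O(\eta_0^2),\qquad \Delta_T=-\tfrac12H_T\eta_0^2+O(\eta_0^3).
$$

The right side of (3) is then $\frac{2\eta_0}{\sqrt T}\bigl(\log T-H_T/2+O(\eta_0)\bigr)$. For $T=1,2$ and small $\eta_0$, this is negative.

**A bound on the step size.** Take $f=\sin$, $g_t=f'$ and $\sigma=0$. The left side of (3) is at least $1/T$, and $\Delta_T\le1$. So (3) fails when $\eta_0>2\sqrt T$ and $\rho_0$ is small.

**Unbiasedness.** Take $f=\sin$, $g_t=f'-1$, $\sigma=1$, $\eta_0=1$ and $\rho_0=1/5$. The iterates stay at $0$. The left side of (3) equals $1$, while the right side tends to $0$.

**Lipschitz stochastic gradients with a shared minibatch.** Keep the same $f$, $\eta_0$ and $\rho_0$. Set $g_t(0)=1+2\zeta_t$, and $g_t(w)=(1-\zeta_t\operatorname{sgn}w)\cos w$ for $w\ne0$. This gradient is unbiased, with variance at most $4$ at every point. At $w_t=0$ we have $\epsilon_t=\zeta_t\rho_t$ and $g_t(\epsilon_t)=0$. The iterates again stay at $0$, and (3) fails for large $T$.
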